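# A Descent Proof of the Cornejo–Jourani–Zălinescu Conditioning Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornejo, Jourani, and Zălinescu gave seven equivalent forms of global conditioning for a proper lower-semicontinuous convex function that attains its infimum on a Banach space. We give a short proof of their theorem, with all its quantitative statements, using neither a variational principle nor the calculus of conjugates. The main step is a finite descent whose total decrease dominates a Riemann sum. It yields the optimal conditioning function, and it also applies to nonconvex lower-semicontinuous functions that are bounded below.

**Key Words.** Conditioning, upper-Lipschitz property, subdifferentials, error bounds, inexact proximal steps.

## 1. Introduction

Consider the problem

$$\min f(x),\qquad x\in X,$$

with solution set $S\neq\emptyset$. Convergence rates for the proximal method (Ref. 1) commonly rest on a growth condition

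$$f(x)\ge \inf f+\psi(d(x,S)),\qquad \forall x\in X, \tag{1}$$

or on an estimate by subgradients

$$\varphi(d(x,S))\le \|x^*\|,\qquad \forall (x,x^*)\in\partial f. \tag{2}$$

In finite dimensions, Zhang and Treiman (Ref. 2) passed from a local form of (2), with $\varphi$ linear, to quadratic growth. Cornejo, Jourani, and Zălinescu (Ref. 3) treated general $\varphi$ in Banach spaces. Their main result (Ref. 3, Theorem 5.2) shows that, for proper lower-semicontinuous (l.s.c.) convex $f$, conditions (1), (2), and five others are equivalent. Its proof uses the Ekeland principle (Ref. 4), a monotonicity theorem for the conditioning modulus (Ref. 5), a result on convex envelopes (Ref. 6), and formulas for the conjugates of compositions and convolutions.

The difficult implication leads from (2) to (1). The later proofs known to us in arbitrary Banach spaces also pass through a variational principle; see, e.g., Ref. 7. Sharp integral estimates were obtained by Corvellec and Motreanu (Ref. 8) and by Azé and Corvellec (Ref. 9), who combine the Ekeland principle with a change of metric. There are recent arguments that avoid the principle, but they assume the existence of exact proximal points (Ref. 10, Proposition 1.11, for power functions) or of gradient flows (Ref. 11, Section 3.3).

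This paper proves the implication directly. Starting from $x_0$, we allow ourselves a path of length slightly less than $d(x_0,S)$. We take inexact proximal steps, with the unsquared norm as penalty and a weight slightly less than $\varphi(t)$, where $t$ is the length still available. By (2), the length is used up in finitely many steps. Adding the decreases of $f$ gives a Riemann sum, and hence (1) with

$$\psi(t)=\int_0^t\varphi(s)\,ds.$$

The whole argument consists of one inequality, used twice. It needs no change of metric, no continuity of $\varphi$, and no existence theorem for proximal points or flows. The other implications require only separation of convex sets and facts about functions of one real variable.

The integral estimate is of the type found in Refs. 8–9; our contribution is the proof. Taking the limit of nearly optimal steps of finite total length is the idea behind the usual proof of the Ekeland principle (Ref. 12). Sums along proximal iterates were used by Jin (Ref. 13) to derive growth from the Kurdyka–Łojasiewicz inequality. The device we add is to let the remaining length determine the weight. The steps then have finite total length by construction, and the integral appears without further work.

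## 2. Background

Throughout, $X$ is a real Banach space with dual $X^*$, and $f:X\to\mathbb R\cup\{\infty\}$ is proper and l.s.c. We write $\mathbb R_+=[0,\infty[$ and $\overline{\mathbb R}_+=[0,\infty]$, and we identify $\partial f$ with its graph. For a nonempty set $S\subset X$ and a function $\psi:\mathbb R_+\to\overline{\mathbb R}_+$, put

$$d(x)=d(x,S),\qquad I_S^*(x^*)=\sup_{x\in S}\langle x,x^*\rangle,$$

$$f^*(x^*)=\sup_{x\in X}\,[\langle x,x^*\rangle-f(x)],\qquad \psi^*(a)=\sup_{t\ge0}\,[at-\psi(t)].$$

Suppose that $S=(\partial f)^{-1}(0)\ne\emptyset$. As in Ref. 3, $f$ is *$\psi$-conditioned* if $\inf f$ is finite and (1) holds. The mapping $(\partial f)^{-1}$ is *upper $\varphi$-Lipschitz* at $0$ on $C\subset X^*$ if the inequality in (2) holds for those $(x,x^*)\in\partial f$ with $x^*\in C$.

In Section 3, $\partial f$ may be any multivalued mapping from $X$ into $X^*$ with the following property:

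**(P)** If $u\in\operatorname{dom}f$, $a>0$, and $f(u)\le f(y)+a\|y-u\|$ for all $y\in X$, then there is $u^*\in\partial f(u)$ with $\|u^*\|\le a$.

For convex $f$, we always use the subdifferential of convex analysis, which satisfies (P). Indeed, the epigraph of $f$ is disjoint from the open convex set

$$\{(y,r)\mid r<f(u)-a\|y-u\|\}.$$

This set projects onto $X$, so a separating hyperplane is the graph of a continuous affine function $\ell$, and

$$f(u)-a\|\cdot-u\|\le \ell\le f.$$

Then $\ell(u)=f(u)$, and the linear part of $\ell$ is the required $u^*$.

The abstract subdifferentials of Ref. 3, Section 4 also satisfy (P), since their axioms give

$$0\in\partial(f+a\|\cdot-u\|)(u)\subset\partial f(u)+aB_{X^*},$$

where $B_{X^*}$ is the closed unit ball of $X^*$.

## 3. Conditioning by Finite Descent: Nonconvex Case

**Theorem 3.1.** Let $f$ be proper, l.s.c., and bounded below on the Banach space $X$, and let $\partial f$ satisfy (P). Let $S\subset X$ be nonempty, and let $\varphi:\mathbb R_+\to\mathbb R_+$ be nondecreasing and positive on $]0,\infty[$. If (2) holds, then

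$$f(x)\ge\inf f+\int_0^{d(x,S)}\varphi(s)\,ds,\qquad\forall x\in X. \tag{3}$$

**Proof.** It suffices to consider $x_0\in\operatorname{dom}f$ with $d(x_0)>0$. Fix $\epsilon\in\,]0,1[$ and put $t_0=(1-\epsilon)d(x_0)$. As long as $t_n>0$, put $a_n=(1-\epsilon)\varphi(t_n)$ and, using that $f$ is bounded below, choose $x_{n+1}\in\operatorname{dom}f$ with

$$f(x_{n+1})+a_n\|x_{n+1}-x_n\|\le f(y)+a_n\|y-x_n\|+2^{-n}\epsilon,\qquad\forall y\in X. \tag{4}$$

Then set

$$t_{n+1}=t_n-\|x_{n+1}-x_n\|.$$

Suppose that this process never stops. Then $t_n\downarrow t\ge0$, and the steps have total length $t_0-t$. Hence $\{x_n\}$ converges to a point $u$, and

$$d(u)\ge d(x_0)-(t_0-t)>t.$$

For large $n$, we thus have $t_n\le d(u)$, so that $a_n\le a:=(1-\epsilon)\varphi(d(u))$. Letting $n\to\infty$ in (4), we get by lower semicontinuity

$$f(u)\le f(y)+a\|y-u\|,\qquad\forall y\in X.$$

In particular, $u\in\operatorname{dom}f$. By (P), some $u^*\in\partial f(u)$ satisfies $\|u^*\|\le a<\varphi(d(u))$, contrary to (2).

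The process therefore stops at an index $N$ with $t_N\le0$. Take $y=x_n$ in (4) and add over $n<N$. Since $\varphi$ is nondecreasing and the intervals $[t_{n+1},t_n]$ cover $[0,t_0]$, we obtain

$$f(x_0)-\inf f+2\epsilon\ \ge\ (1-\epsilon)\sum_{n<N}\varphi(t_n)(t_n-t_{n+1})\ \ge\ (1-\epsilon)\int_0^{t_0}\varphi(s)\,ds.$$

Letting $\epsilon\to0$ gives (3). $\square$

The nonconvex results of Ref. 3 (Theorems 4.1 and 4.2) follow at once.

**Corollary 3.1.** Let $f$ and $\partial f$ be as in Theorem 3.1, let $S=(\partial f)^{-1}(0)\neq\emptyset$, and let $r>0$.

(a) Let $\varphi$ be as in Theorem 3.1. If $(\partial f)^{-1}$ is upper $\varphi$-Lipschitz at $0$ on $rB_{X^*}$, then $f$ is $\psi$-conditioned on $X$ with

$$\psi(t)=\int_0^t\min\{\varphi(s),r\}\,ds.$$

Moreover, $\psi(t)\ge(1-\gamma)t\varphi(\gamma t)$ whenever $\gamma\in\,]0,1[$ and $\varphi(\gamma t)\le r$.

(b) If $(\partial f)^{-1}(x^*)\subset S$ whenever $\|x^*\|<r$, then $f\ge\inf f+r\,d(\cdot,S)$.

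**Proof.** In case (a), condition (2) holds for $\min\{\varphi,r\}$; the last inequality follows by integrating over $[\gamma t,t]$ only. In case (b), condition (2) holds for the function equal to $0$ at $0$ and to $r$ elsewhere. $\square$

**Remark 3.1.** Boundedness below is used tacitly in Ref. 3, Section 4. It cannot be omitted, as $f(x)=-x^2$ on $\mathbb R$ shows.

## 4. Characterizations of Conditioning: Convex Case

Let $F$ be the class of convex l.s.c. functions $\psi:\mathbb R_+\to\overline{\mathbb R}_+$ that vanish exactly at $0$ and are finite at some positive point. For $\psi\in F$, both $\psi(t)$ and $\psi(t)/t$ are nondecreasing in $t>0$. One-dimensional conjugate duality, applied to $\psi(|\cdot|)$, gives

$$\psi(t)=\sup_{a\ge0}\,[at-\psi^*(a)],\qquad t\ge0. \tag{5}$$

The next statement is Theorem 5.2 of Ref. 3, with a larger function $\psi$ in (d). The mapping $(\partial f)^{-1}$ is denoted there by $\partial f^*$.

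**Theorem 4.1.** Let $f$ be a proper l.s.c. convex function on the Banach space $X$, with $S=\arg\min f\ne\emptyset$. Then the following are equivalent:

(i) $f$ is $\psi$-conditioned for some $\psi:\mathbb R_+\to\overline{\mathbb R}_+$ that is positive on an interval $]0,\tau[$, $\tau>0$;

(ii) $f$ is $\psi$-conditioned for some $\psi\in F$;

(iii) for some $\psi\in F$,
$$f^*(x^*)\le f^*(0)+I_S^*(x^*)+\psi^*(\|x^*\|),\qquad\forall x^*\in X^*;$$

(iv) for some $\psi\in F$,
$$\langle x-\bar x,x^*\rangle\ge\psi(d(x,S)),\qquad\forall(x,x^*)\in\partial f,\ \forall\bar x\in S;$$

(v) $(\partial f)^{-1}$ is upper $\varphi$-Lipschitz at $0$ on $X^*$ for some nondecreasing $\varphi:\mathbb R_+\to\mathbb R_+$ vanishing exactly at $0$;

(vi) for some nondecreasing $\theta:\mathbb R_+\to\overline{\mathbb R}_+$ with $\lim_{a\to0^+}\theta(a)=\theta(0)=0$,
$$d(x,S)\le\theta(\|x^*\|),\qquad\forall(x,x^*)\in\partial f;$$

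(vii) $d(x_n,S)\to0$ for every sequence $\{x_n\}$ with $d(0,\partial f(x_n))\to0$.

The functions can be chosen as follows:

(a) in (ii) $\Leftrightarrow$ (iii) $\Rightarrow$ (iv), $\psi$ is unchanged;

(b) in (iv) $\Rightarrow$ (v), $\varphi(0)=0$ and $\varphi(t)=\psi(t)/t$ for $t>0$;

(c) in (v) $\Leftrightarrow$ (vi), each function is a quasi-inverse of the other:
$$\theta(a)=\sup\{t\ge0\mid\varphi(t)\le a\},\qquad\varphi(t)=\inf\{a\ge0\mid\theta(a)\ge t\};$$

(d) in (v) $\Rightarrow$ (ii), $\psi(t)=\int_0^t\varphi(s)\,ds$, or the smaller function $(1-\gamma)\int_0^t\varphi(\gamma s)\,ds$ of Ref. 3, for any $\gamma\in\,]0,1[$.

As in Ref. 3, the formulas for $\varphi$ in (b) and (c) may produce the value $\infty$. We prove (2) for these functions as they stand; $\min\{\varphi,1\}$ is then a finite function satisfying (v).

**Proof.** Adding a constant to $f$, we may assume that $\inf f=0$, so that $f^*(0)=0$. The set $S=(\partial f)^{-1}(0)$ is closed and convex, and the definition of a subgradient gives

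$$f(x)\le\langle x-\bar x,x^*\rangle,\qquad\forall(x,x^*)\in\partial f,\ \forall\bar x\in S. \tag{6}$$

We prove the cycle (v) $\Rightarrow$ (ii) $\Rightarrow$ (i) $\Rightarrow$ (vii) $\Rightarrow$ (vi) $\Rightarrow$ (v), and then the remaining assertions.

(v) $\Rightarrow$ (ii). Apply Theorem 3.1. Both functions in (d) belong to $F$, being primitives of finite nondecreasing functions that are positive on $]0,\infty[$.

(ii) $\Rightarrow$ (i). This is immediate.

(i) $\Rightarrow$ (vii). Let $t\in\,]0,\tau[$, and let $(x,x^*)\in\partial f$ with $d(x)>t$. Choose $\bar x\in S$ with $\|x-\bar x\|\le d(x)+t$. By continuity of $d$, there is a point $y=\bar x+\lambda(x-\bar x)$, $\lambda\in\,]0,1[$, with $d(y)=t$. Since $\|x-y\|\ge d(x)-t$, we have $\|y-\bar x\|\le2t$. Convexity and (6) yield

$$\psi(t)\le f(y)\le\lambda f(x)\le\langle y-\bar x,x^*\rangle\le2t\|x^*\|.$$

Thus $d(0,\partial f(x))<\psi(t)/(2t)$ forces $d(x)\le t$. As $t$ is arbitrarily small, (vii) follows.

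(vii) $\Rightarrow$ (vi). Put

$$\theta(a)=\sup\{d(x)\mid(x,x^*)\in\partial f,\ \|x^*\|\le a\}.$$

Only the limit at $0$ needs checking. If it exceeded some $\delta>0$, there would be pairs $(x_n,x_n^*)\in\partial f$ with $\|x_n^*\|\le1/n$ and $d(x_n)>\delta$, contrary to (vii).

(vi) $\Leftrightarrow$ (v). Each formula in (c) defines a nondecreasing function, and turns one of the inequalities $d(x)\le\theta(\|x^*\|)$ and $\varphi(d(x))\le\|x^*\|$ into the other. Given $\theta$, we have $\varphi(0)=0$; for $t>0$, there is $a>0$ with $\theta(a)<t$, whence $\varphi(t)\ge a>0$. Given $\varphi$ and $t>0$, we have $\theta(a)\le t$ for $0\le a<\varphi(t)$, whence $\lim_{a\to0^+}\theta(a)=\theta(0)=0$.

(ii) $\Rightarrow$ (iv). This follows from (6).

(iv) $\Rightarrow$ (v). Taking the infimum over $\bar x\in S$ gives $\psi(d(x))\le\|x^*\|\,d(x)$. This is (2) for the function in (b).

(ii) $\Rightarrow$ (iii). For $\bar x\in S$, we have $\langle x,x^*\rangle\le I_S^*(x^*)+\|x^*\|\,\|x-\bar x\|$. Taking the infimum over $\bar x$, we get, for $x\in\operatorname{dom}f$,

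$$\langle x,x^*\rangle-f(x)\le I_S^*(x^*)+\|x^*\|\,d(x)-\psi(d(x))\le I_S^*(x^*)+\psi^*(\|x^*\|).$$

(iii) $\Rightarrow$ (ii). Let $x\notin S$. Separating $S$ from the open ball with center $x$ and radius $d(x)$, we find $e^*\in X^*$ with $\|e^*\|=1$ and $I_S^*(e^*)\le\langle x,e^*\rangle-d(x)$. For every $a\ge0$,

$$f(x)\ge\langle x,ae^*\rangle-f^*(ae^*)\ge a\,d(x)-\psi^*(a).$$

By (5), $f(x)\ge\psi(d(x))$. For $x\in S$, both sides vanish. $\square$

**Remark 4.1.** The short arguments for (ii) $\Rightarrow$ (iv) $\Rightarrow$ (v) $\Leftrightarrow$ (vi) and (vii) $\Rightarrow$ (vi) are those of Ref. 3. The restriction to a segment in (i) $\Rightarrow$ (vii) is the idea behind the monotonicity theorem of Ref. 5. Passing through (vii) makes that theorem and the convex envelope unnecessary, because Theorem 3.1 returns a function $\psi$ that is already convex.

**Remark 4.2.** For every $\varphi$ as in (v), the function $\Phi(t)=\int_0^t\varphi(s)\,ds$ is the largest possible choice in (d). Take $k>1$ and $f(x)=\Phi(k|x|)$ on $\mathbb R$. Then $S=\{0\}$, and every subgradient at $x\ne0$ has absolute value at least $\varphi(|x|)$. A function $\psi$ valid for all $f$ satisfying (2) must therefore obey $\psi(t)\le\Phi(kt)$, and $k\downarrow1$ gives $\psi\le\Phi$. For $\varphi(t)=t$, one has $\Phi(t)=t^2/2$, while the best choice of $\gamma$ in (d) gives $t^2/8$.

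**Remark 4.3.** Completeness is used only once, to obtain the point $u$ in Theorem 3.1, and it is indispensable. Let $Y$ be an incomplete normed space, let $z$ be a point of its completion outside $Y$, and let $K=[0,z]$. The convex Lipschitz function $f=d(\cdot,K)$ on $Y$ has $S=\{0\}$. Let $x\neq0$ and $x^*\in\partial f(x)$. By density, the subgradient inequality extends to the completion. At a point $p\in K$ nearest to $x$, it reads

$$0<\|x-p\|\le\langle x-p,x^*\rangle,$$

so $\|x^*\|\ge1$ and (v) holds. But if $x_n\in Y$ and $x_n\to z$, then $f(x_n)\to0$ while $d(x_n,S)\to\|z\|>0$, so (ii) fails. Compare the characterization of completeness by the Ekeland principle in Ref. 14.
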